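\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\begin{document}
\title{The size of the convexification threshold in nonconvex bundle methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several bundle methods for nonconvex problems add a quadratic to the objective function. Their analysis uses a threshold beyond which the sum agrees with a convex function on the initial level set. This threshold is known to be finite. We ask whether it is controlled by the local nonconvexity of the objective, and we determine its worst case exactly. For a connected level set the answer depends on its depth. Up to an explicit critical depth the threshold can be arbitrarily large, and beyond that depth its supremum is given by a closed formula which does not involve the dimension. The proof rests on a change of variables which makes the objective, divided by a quadratic, convex on a convex domain, and which needs only the local constant. It shows that deep connected level sets are hyperbolically convex, and it provides a computable convexification parameter for each cutting plane. We also find the exact worst case when the local information extends to a higher level.
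\end{abstract}

\section{Introduction}
Bundle methods were designed for convex functions, whose cutting planes lie below the graph. One way of extending them to nonconvex functions is to take the cutting planes of the objective plus a quadratic. The redistributed bundle method of Hare and Sagastiz\'abal \cite{HS} and its inexact version \cite{HSS} are of this type. So is the method LPBNC of Liu, Eberhard and Luo \cite{LEL}, whose subproblems are linear programs.

Consider the problem
\[
\underset{x\in\R^n}{\operatorname{minimize}}\quad f(x),
\]
where $f$ is locally Lipschitz continuous and is prox-regular on the bounded level set $K=\{x\mid f(x)\le f(x^0)\}$. Three convexification parameters occur in \cite{LEL}. The first is a local constant $a$ for which $f+\frac a2\|\cdot\|^2$ is convex near each point of $K$ \cite[Lemma 1]{LEL}. The second is a threshold $a^{th}$ beyond which the convexified function agrees on $K$ with a globally convex one \cite[Theorem 2]{LEL}. The third is a lower estimate $a^{\min}$ of the threshold, computed from the bundle. The local constant can often be read from the Hessians of the pieces of $f$. The convergence theorems of \cite{LEL}, however, assume that a threshold has been reached, and no bound for it is given. Since $K$ need not be convex, it is natural to ask how much larger than $a$ the threshold can be.

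We answer this question exactly. Let $n\ge2$ and let $K$ be connected. Let $L$ be a local Lipschitz constant on $K$, and suppose that $K$ lies within distance $R$ of a point where $f\le f(x^0)-h$, with $0<h<LR$. Define $\sigma$ by
\begin{equation}\label{sigma}
\int_0^R\min\{L,\sigma+at\}\,dt=h .
\end{equation}
Then the supremum of $a^{th}$ over all such functions is
\[
\frac{aL}{\sigma}\quad\text{if }\sigma>0,\qquad\qquad+\infty\quad\text{if }\sigma\le0 .
\]
For $L\ge h/R+aR/2$ we have $\sigma=h/R-aR/2$, so the critical depth is $aR^2/2$. We also find the exact worst case when no depth is assumed but the constants $a$ and $L$ remain valid up to a higher level.

The upper bound has two ingredients. The first is a convexification by division. If $f(x^0)=0$ and $f(p)\le-h$, put $w(x)=h+\frac a2\|x-p\|^2$. We show that $f(x)/w(x)$ is a convex function of $(x-p)/w(x)$ on the component of $p$ in $K\cap\{w<2h\}$. The substitution is the one used in fractional programming by Charnes and Cooper \cite{CC} and Schaible \cite{Sch}. Here the numerator is nonconvex, and the denominator absorbs its nonconvexity. The second ingredient is a connectedness argument which combines these statements for different points $p$ and yields exterior balls of the optimal radius.

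Earlier work covers the case $a=0$, or starts from a nonlocal hypothesis. The theorem of Tietze \cite{Tie} and Nakajima \cite{Nak} says that a closed, connected, locally convex set is convex (see also \cite{BK}). It gives $a^{th}=0$ when $a=0$ and $K$ is connected. Our result is a sharp quantitative version of this fact, and our open-and-closed arguments are of the kind customary in that subject. Yan \cite{Yan} compares local and global convexity of functions on nonconvex domains. Regular level sets of locally weakly convex functions have positive reach \cite{Ban}. Vial \cite{Via} and Adly, Nacry and Thibault \cite{ANT} bound the reach by a quotient of a slope and a weak convexity constant, assuming weak convexity globally or on a neighborhood of prescribed width. Theorems \ref{th:core} and \ref{th:depth} prescribe no width. The inequality between distant points is their conclusion.

Section 2 collects definitions and elementary facts. Section 3 derives the change of variables and applies it to the LP-bundle model. Section 4 replaces the point $p$ by a set. The worst-case values are stated and bounded from above in Section 5, and the matching examples are given in Section 6.

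Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is an open ball, $\bar B(x,r)$ is a closed ball, and $t_+=\max\{t,0\}$. We write $\lev_bf=\{x\mid f(x)\le b\}$. The function $f:\R^n\to\R$ is locally Lipschitz continuous and is normalized by $f(x^0)=0$, so that $K=\lev_0f$.

\section{Properties of the objective function}
\begin{definition}[local constants]
Let $a,L>0$. The function $f$ is \emph{of class $(a,L)$} on a set $X$ if each point of $X$ is the center of an open ball on which $f$ is $L$-Lipschitz and $f+\frac a2\|\cdot\|^2$ is convex. The union of these balls is denoted by $U$.
\end{definition}

If $K$ is bounded and $f$ is prox-regular on $K$, then $f$ is of class $(a,L)$ on $K$ for some $a$ and $L$, by \cite[Lemma 1]{LEL} and compactness. At $x\in U$ the subdifferential $\partial f(x)$ is the local convex subdifferential of $f+\frac a2\|\cdot\|^2$ translated by $-ax$. Its elements have norm at most $L$, and $f'(x;e)=\max_{s\in\partial f(x)}\la s,e\ra$.

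A locally convex function on an interval is convex. Let $[x,y]\subset U$, where $y=x+re$, $r\ge0$ and $\|e\|=1$. Then for $t\in[0,1]$ and $s\in\partial f(x)$,
\begin{gather}
f((1-t)x+ty)\le(1-t)f(x)+tf(y)+\tfrac a2t(1-t)r^2,\label{chord}\\
f(y)\ge f(x)+r\la s,e\ra-\tfrac a2r^2,\qquad f'(y;e)\ge\la s,e\ra-ar,\label{tangent}\\
|f(y)-f(x)|\le Lr.\label{lip}
\end{gather}
Nothing is assumed about segments that leave $U$.

\begin{definition}[thresholds]
The \emph{threshold} $a^{th}(f)$ is the infimum of all $A\ge0$ for which $f+\frac A2\|\cdot\|^2$ agrees on $K$ with a convex function $H:\R^n\to\R$. If we also require $H\le f+\frac A2\|\cdot\|^2$ on $\R^n$, the infimum is denoted by $\hat a^{th}(f)$.
\end{definition}

Moving the center of the quadratic adds an affine function and changes neither number. Theorem 2 of \cite{LEL} includes the additional requirement, but the estimate of the model reduction needs the cutting planes to be valid only on $K$ (see Corollary \ref{cor:model}). Our main object is therefore $a^{th}$. The worst case of $\hat a^{th}$ is found in Theorem \ref{th:room}.

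Both numbers are governed by the \emph{cut inequality}
\begin{equation}\label{cut}
f(y)\ge f(x)+\la s,y-x\ra-\tfrac A2\|y-x\|^2,\qquad s\in\partial f(x).
\end{equation}
The parameter $a^{\min}$ of \cite{HS,LEL} is the least $A\ge0$ for which \eqref{cut} holds for all pairs in the bundle.

\begin{lemma}\label{lem:cut}
Let $K$ be bounded, let $f$ be of class $(a,L)$ on $K$, and let $A\ge0$.\\
(i) If \eqref{cut} holds for all $x,y\in K$, then $a^{th}(f)\le A$.\\
(ii) If $A>a^{th}(f)$, then \eqref{cut} holds for all $x\in\operatorname{int}K$ and $y\in K$.\\
The same statements hold for $\hat a^{th}(f)$, with $y$ ranging over $\R^n$.
\end{lemma}
\begin{proof}
With $g=f+\frac A2\|\cdot\|^2$, inequality \eqref{cut} reads $g(y)\ge g(x)+\la s+Ax,y-x\ra$. For (i), let $H(y)$ be the supremum of the right-hand side over $x\in K$ and $s\in\partial f(x)$. It is finite because $x$ and $s$ are bounded. For (ii), a convex extension $H$ of $g|_K$ exists and equals $g$ near $x$. Hence $s+Ax$ is a subgradient of $H$ at $x$, and the inequality holds wherever $H(y)\le g(y)$.
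\end{proof}

We will also use the Huber function
\[
\Phi(r)=\int_0^r\min\{L,at\}\,dt .
\]
The gradient of $\Phi(\|x\|)$ is the projection of $ax$ onto $\bar B(0,L)$. It is $a$-Lipschitz and bounded by $L$, so $-\Phi(\|\cdot\|)$ is of class $(a,L)$ on the whole space. The class is preserved under finite maxima.

\section{Convexification: The case of one deep point}
\subsection{Derivation of the Change of Variables}
Fix a point $p$ and a number $h>0$, and put
\[
r_0=\sqrt{2h/a},\qquad w(x)=h+\tfrac a2\|x-p\|^2,\qquad T(x)=\frac{x-p}{w(x)} .
\]
The number $\tau=1/w(x)$ satisfies $h\tau^2-\tau+\frac a2\|T(x)\|^2=0$, and $\tau>1/(2h)$ on $B(p,r_0)$. It follows that $T$ is a diffeomorphism of $B(p,r_0)$ onto $B(0,1/\sqrt{2ah})$, with
\[
T^{-1}(k)=p+\frac k{\tau(k)},\qquad\frac1{w(T^{-1}(k))}=\tau(k):=\frac{1+\sqrt{1-2ah\|k\|^2}}{2h}.
\]
Note that $\tau$ is concave.

\begin{theorem}\label{th:klein}
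Let $f$ be of class $(a,L)$ on $K$ and let $f(p)\le-h$. Let $C$ be the connected component of $K\cap B(p,r_0)$ that contains $p$.\\
(i) The set $T(C)$ is convex, and $\psi=(f/w)\circ T^{-1}$ is convex on $T(C)$.\\
(ii) For $x,y\in C$ and $s\in\partial f(x)$, inequality \eqref{cut} holds with
\begin{equation}\label{Axs}
A=A(x,s):=a\,\frac{\la s,x-p\ra-f(x)}{h-\frac a2\|x-p\|^2},
\end{equation}
and $A(x,s)\ge a$.
\end{theorem}
\begin{proof}
We may take $p=0$. Let $V=\{x\in B(0,r_0)\mid[0,x]\subset U\}$, which is an open subset of $U$. For $x\in V\cap K$, inequality \eqref{chord} gives
\begin{equation}\label{star}
f(tx)\le(1-t)\left(-h+\tfrac a2t\|x\|^2\right)+tf(x)\le0,\qquad t\in[0,1].
\end{equation}
Hence $V\cap K=\{x\in B(0,r_0)\mid[0,x]\subset K\}$. This set is star-shaped, open in $K\cap B(0,r_0)$ and closed in $B(0,r_0)$. It therefore equals $C$.

(i) For $x\in V$ and $s\in\partial f(x)$ put
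\[
q(y)=f(x)+\la s,y-x\ra-\tfrac a2\|y-x\|^2,\qquad b=-h-q(0).
\]
By \eqref{tangent} we have $q(0)\le f(0)\le-h$, so $b\ge0$. Expanding the square gives $q(y)=\la s+ax,y\ra-b-w(y)$. Thus, with $k=T(y)$,
\[
\frac{q(y)}{w(y)}=\la s+ax,k\ra-b\,\tau(k)-1=:\chi_{x,s}(k),
\]
and $\chi_{x,s}$ is smooth and convex. Let $N\subset V$ be an open ball. For $x,y\in N$ we have $f(y)\ge q(y)$ by \eqref{tangent}, with equality at $y=x$. So on $T(N)$ the function $\psi$ is the supremum of the $\chi_{x,s}$ with $x\in N$. This shows that $\psi$ is locally convex on the open set $T(V)$.

Consider the pairs $(k,k')\in T(C)\times T(C)$ with $[k,k']\subset T(V)$. They form a nonempty open subset of $T(C)\times T(C)$. On such a segment $\psi$ is convex, hence nonpositive, so the segment lies in $T(C)$. Since $T(C)$ is closed in the convex set $T(B(0,r_0))$, the subset is also closed. By connectedness it contains every pair, which proves (i).

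(ii) Let $k\mapsto\la\beta,k\ra-\alpha$ be the affine function tangent to $\chi_{x,s}$ at $T(x)$. We have $\psi\ge\chi_{x,s}$ near $T(x)$, with equality at $T(x)$, and $\psi$ is convex on $[T(x),T(y)]$. Hence $\psi(T(y))\ge\la\beta,T(y)\ra-\alpha$, that is,
\[
f(y)\ge\la\beta,y\ra-\alpha w(y).
\]
The right-hand side is a quadratic in $y$ with Hessian $-\alpha aI$, and it agrees with $q$ to first order at $x$. It is therefore the right-hand side of \eqref{cut} with $A=\alpha a$. Comparing the two expressions at $y=0$ gives
\[
-\alpha h=f(x)-\la s,x\ra-\tfrac{\alpha a}2\|x\|^2,
\]
which is \eqref{Axs}. Finally $\alpha=1+b/(h-\frac a2\|x\|^2)\ge1$.
\end{proof}

\begin{remark}
After scaling, $T$ is the map $x\mapsto2x/(1+\|x\|^2)$ from the Poincar\'e model of hyperbolic space to the Klein model. So $C$ is geodesically convex for the Poincar\'e metric of $B(p,r_0)$.

This property characterizes the sets that can occur. Let $C$ be a relatively closed, hyperbolically convex subset of $B(p,r_0)$ with $p$ in its interior, and let $\gamma$ be the gauge of $T(C)$. For $f(x)=\gamma(x-p)-w(x)$, the function $f+\frac a2\|\cdot\|^2$ is convex, $f(p)=-h$, and $B(p,r_0)\cap\lev_0f=C$.
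\end{remark}

\subsection{An On-The-Fly Upper Estimate}
Let $\bar x$ be a prox-center. Let $(y_i,s_i)$, $i\in I$, be a finite bundle with $y_i\in K$ and $s_i\in\partial f(y_i)$, in which $\bar x$ is one of the $y_i$. For a parameter $A$, the convexified function and the model of \cite{LEL} are
\[
g(y)=f(y)+\tfrac A2\|y-\bar x\|^2,\qquad m(y)=\max_{i\in I}\{g(y_i)+\la s_i+A(y_i-\bar x),y-y_i\ra\}.
\]
The linearization errors that belong to the local constant $a$ are
\[
E_i=f(\bar x)-f(y_i)-\la s_i,\bar x-y_i\ra+\tfrac a2\|y_i-\bar x\|^2 .
\]

\begin{corollary}\label{cor:model}
Let $f$ be of class $(a,L)$ on $K$ and let $h=f(x^0)-f(\bar x)>0$. Suppose that $K$ is connected and contained in $B(\bar x,\sqrt{2h/a})$, and that
\[
A\ge a^{\max}:=a\max_{i\in I}\left(1+\frac{E_i}{h-\frac a2\|y_i-\bar x\|^2}\right).
\]
Then $m\le g$ on $K$. Moreover, for every $\Delta>0$ and every minimizer $\hat p\ne\bar x$ of $g$,
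\begin{equation}\label{reduction}
m(\bar x)-\min_{\|y-\bar x\|_\infty\le\Delta}m(y)\ge\big(f(\bar x)-g(\hat p)\big)\min\left\{\frac\Delta{\|\hat p-\bar x\|_\infty},1\right\}.
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:klein} with $p=\bar x$. Here $C=K$ and $a^{\max}=\max_iA(y_i,s_i)$, so $m\le g$ on $K$. In particular $m(\bar x)=f(\bar x)$. Also $\hat p\in K$, because $f(\hat p)\le g(\hat p)\le f(\bar x)$. Let $\theta$ be the last factor in \eqref{reduction}. The point $\bar x+\theta(\hat p-\bar x)$ lies in the trust region, and by convexity $m$ is at most $(1-\theta)f(\bar x)+\theta g(\hat p)$ there.
\end{proof}

Inequality \eqref{reduction} and the last step of its proof are those of \cite[Lemma 3]{LEL}. It is for this inequality that the convergence theorems there assume that a threshold has been reached. The corollary replaces that assumption by a formula in $a$ and the bundle data, together with a check on the radius of $K$. The same step gives \eqref{reduction} for every $A$ that satisfies \eqref{cut} on $K$.

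\begin{remark}
The lower estimate $a^{\min}$ does not serve this purpose. Run LPBNC on $\log(1+x^2)$ from $x^0=-10$ with radius $11$. The first step is accepted and leads to $x^1=1$, where the function lies below its tangent at $x^0$. The parameter is then set to $a^{\min}$, which makes the linearization error of the old cut zero. The two cuts have slopes of opposite signs, so the model reduction vanishes and the method stops at the nonstationary point $x^1$.
\end{remark}

\section{Convexification: The case of a deep set}
A level set may be long and still stay close to its deep part. The following assumption covers this case, which is also needed for the exact value in Section 5.

\begin{assumption}\label{as}
The set $K$ is connected and $f$ is of class $(a,L)$ on $K$. There are numbers $R,\rho>0$ and a nonempty closed set $Z$ such that\\
(a) $f\le-h$ on $Z$, where $h=a\rho R+\frac a2R^2$;\\
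(b) $\dist(x,Z)\le R$ for all $x\in K$;\\
(c) the intersection of $Z$ with any open ball of radius at most $R+\rho$ is connected or empty.
\end{assumption}

Condition (c) holds for convex sets. It also holds for sets of reach at least $R+\rho$, because a set meets every closed ball of radius less than its reach in a connected set \cite{BLW}. In this section $r_0^2=2h/a=R^2+2\rho R$, so that $R<r_0<R+\rho$.

\begin{lemma}\label{lem:see}
Under Assumption \ref{as}, if $p\in Z$, $x\in K$ and $\|x-p\|<r_0$, then $[p,x]\subset K$.
\end{lemma}
\begin{proof}
Let $W$ be the set of all such pairs $(p,x)$, and let $W'$ consist of those with $[p,x]\subset K$. The set $W'$ is closed in $W$. It is also open in $W$, since by \eqref{star} it is defined equally by the condition $[p,x]\subset U$.

For fixed $x\in K$ the set $Z\cap B(x,r_0)$ is nonempty and connected. So either all the pairs $(p,x)\in W$ belong to $W'$, or none does. The points $x$ of either kind form an open subset of $K$, and the points of $Z$ are of the first kind. Since $K$ is connected, $W'=W$.
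\end{proof}

\begin{lemma}\label{lem:ball}
Under Assumption \ref{as}, let $f(z)=0$ and $s\in\partial f(z)$. Then $s\ne0$. With $\nu=s/\|s\|$, the ball $B(z+\rho\nu,\rho)$ does not meet $K$, and
\begin{equation}\label{bdry}
f(y)\ge L\la\nu,y-z\ra-\frac L{2\rho}\|y-z\|^2\qquad\forall\,y\in K.
\end{equation}
\end{lemma}
\begin{proof}
Choose $p\in Z$ with $\|z-p\|\le R$. By Lemma \ref{lem:see}, the component $C$ in Theorem \ref{th:klein} is all of $K\cap B(p,r_0)$. From \eqref{Axs},
\[
a\le A(z,s)\le\frac{a\|s\|R}{h-\frac a2R^2}=\frac{\|s\|}\rho .
\]
So $s\ne0$, and every $y\in C$ satisfies
\[
0\ge f(y)\ge\|s\|\left(\la\nu,y-z\ra-\frac{\|y-z\|^2}{2\rho}\right).
\]
Write $B_t=B(z+t\nu,t)$ for $t>0$. These balls increase with $t$, and we have shown that
\begin{equation}\label{near}
K\cap B(p,r_0)\cap B_\rho=\emptyset .
\end{equation}

For small $t$ the ball $B_t$ lies in $B(p,r_0)$ and so misses $K$. Let $t$ be the largest number in $(0,\rho]$ with $B_t\cap K=\emptyset$, and suppose that $t<\rho$. Take points of $K\cap B_{t_j}$ with $t_j\downarrow t$. By \eqref{near}, a cluster point $z'$ of these points satisfies
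\[
z'\in K,\qquad\|z'-c\|=t,\qquad\|z'-p\|\ge r_0,\qquad\text{where }c=z+t\nu .
\]
Let $Y=Z\cap B(c,\sqrt{r_0^2+t^2})$. The radius of this ball lies strictly between $R+t$ and $R+\rho$. Hence $Y$ is connected, and it contains both $p$ and a point $p'$ with $\|p'-z'\|\le R$. We claim that for $u\in Y$,
\[
\|u-z'\|<r_0\quad\Longleftrightarrow\quad\|u-z'\|^2\le\|u-c\|^2-t^2 .
\]
The implication from right to left follows from the definition of $Y$. Conversely, if $\|u-z'\|<r_0$, then $[u,z']\subset K$ by Lemma \ref{lem:see}. This segment misses $B_t$, so $\la c-z',u-z'\ra\le0$, which is the inequality on the right.

The two conditions therefore define a subset of $Y$ that is both open and closed. It contains $p'$ but not $p$, which contradicts the connectedness of $Y$. Thus $B_\rho\cap K=\emptyset$.

Now let $y\in K$ and $d=\|y-z-\rho\nu\|\ge\rho$. The segment from $y$ to the center of $B_\rho$ first leaves $K$ after a length of at most $d-\rho$, at a point where $f=0$. By \eqref{lip},
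\[
f(y)\ge-L(d-\rho)\ge-\frac L{2\rho}(d^2-\rho^2).
\]
Since $d^2-\rho^2=\|y-z\|^2-2\rho\la\nu,y-z\ra$, this is \eqref{bdry}.
\end{proof}

\begin{theorem}\label{th:core}
Under Assumption \ref{as}, inequality \eqref{cut} holds for all $x,y\in K$ and $s\in\partial f(x)$ with $A=\max\{a,L/\rho\}$.
\end{theorem}
\begin{proof}
If $[x,y]\subset K$, use \eqref{tangent}. Otherwise write $y=x+re$ with $\|e\|=1$, and let $t\in[0,r)$ be the largest number with $[x,x+te]\subset K$. Put $z=x+te$. There are points beyond $z$, arbitrarily close to it, at which $f>0$. Hence $f(z)=0$ and $f'(z;e)\ge0$.

Choose $s'\in\partial f(z)$ with $\la s',e\ra=f'(z;e)$, and apply Lemma \ref{lem:ball} to $s'$. Since $\|s'\|\le L$ and $\la s',e\ra\ge0$, we have $L\la\nu,e\ra\ge f'(z;e)$. So \eqref{bdry} gives
\[
f(y)\ge f(z)+(r-t)f'(z;e)-\tfrac A2(r-t)^2 .
\]
By \eqref{tangent} on $[x,z]$ we have $f(z)\ge f(x)+t\la s,e\ra-\frac A2t^2$ and $f'(z;e)\ge\la s,e\ra-At$. Substituting these two bounds yields $f(y)\ge f(x)+r\la s,e\ra-\frac A2r^2$.
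\end{proof}

\begin{remark}
Let $K$ be bounded and connected, and let $f$ be of class $(a,L)$ on $K$. Suppose that the set $S$ of minimizers is convex, that $\min f=-h$ with $0<h<2\mu^2/a$ and $\mu>0$, and that $f+h\ge\mu\dist(\cdot,S)$ on $K$. Taking $Z=S$ and $R=h/\mu$ gives
\[
a^{th}(f)\le a\max\left\{1,\frac L{\mu-ah/(2\mu)}\right\},
\]
whatever the diameter of $S$. The restriction on $h$ says that $R<2\mu/a$. This is the radius of the tube around $S$ in which Davis, Drusvyatskiy, MacPhee and Paquette \cite{DDMP} exclude other stationary points of a globally weakly convex function.
\end{remark}

\section{Worst-case analysis}
Let $n\ge2$. Given $a,L,R>0$ and $0<h<LR$, let $\mathcal F$ be the family of functions $f$ such that $K$ is connected, $f$ is of class $(a,L)$ on $K$, and some point $p$ satisfies $f(p)\le-h$ and $K\subset\bar B(p,R)$. By \eqref{lip}, a depth greater than $LR$ is impossible. Equation \eqref{sigma} has the unique solution
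\[
\sigma=\begin{cases}
\dfrac hR-\dfrac{aR}2,&\text{if }LR-h\ge\frac a2R^2,\\[2mm]
L-\sqrt{2a(LR-h)},&\text{otherwise.}
\end{cases}
\]
We always have $\sigma<L$, and $\sigma>0$ if and only if $h>\Phi(R)$.

\begin{theorem}\label{th:depth}
The worst case of the threshold on $\mathcal F$ is
\[
\sup_{f\in\mathcal F}a^{th}(f)=\begin{cases}aL/\sigma,&\text{if }h>\Phi(R),\\+\infty,&\text{if }h\le\Phi(R).\end{cases}
\]
In the first case \eqref{cut} holds with $A=aL/\sigma$ for all $f\in\mathcal F$ and $x,y\in K$.
\end{theorem}
\begin{proof}
Let $\sigma>0$ and put $r=\min\{R,(L-\sigma)/a\}$. Equation \eqref{sigma} becomes
\[
h=\sigma r+\tfrac a2r^2+L(R-r).
\]
Let $Z=\bar B(p,R-r)$. By \eqref{lip}, a segment starting at $p$ cannot leave $K$ before length $h/L$, and $h/L>R-r$. Hence $f\le-h+L(R-r)=-(\sigma r+\frac a2r^2)$ on $Z$. Every point of $K$ is within distance $r$ of the convex set $Z$. So Assumption \ref{as} holds with $r$ in place of $R$ and with $\rho=\sigma/a$. Theorem \ref{th:core} and Lemma \ref{lem:cut} give the upper bound. The lower bounds are proved in Section \ref{ex:depth}.
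\end{proof}

For a shallow level set a bound needs further information, such as the behavior of $f$ above the level. Given $a,L,D,\delta>0$, let $\mathcal G$ be the family of functions $f$ such that $K$ is connected with diameter at most $D$, and $f$ is of class $(a,L)$ on $\lev_\delta f$. The critical value is again given by $\Phi$.

\begin{theorem}\label{th:room}
The worst cases of the two thresholds on $\mathcal G$ are
\[
\sup_{f\in\mathcal G}a^{th}(f)=\begin{cases}a,&\text{if }\delta\ge\Phi(D/2),\\\max\{a,L^2/\delta\},&\text{if }\delta<\Phi(D/2),\end{cases}
\qquad\quad\sup_{f\in\mathcal G}\hat a^{th}(f)=\max\{a,L^2/\delta\}.
\]
\end{theorem}
\begin{proof}
Here $U$ contains $\lev_\delta f$. Let $A=\max\{a,L^2/\delta\}$, $x\in K$, $y\in\R^n$ and $r=\|y-x\|$. We verify \eqref{cut}, whose right-hand side is at most $f(x)+Lr-\frac A2r^2$.

If $[x,y]\subset\lev_\delta f$, we use \eqref{tangent}. If $f(y)>\delta$, we use $f(x)+Lr-\frac A2r^2\le L^2/(2A)\le\delta/2$. In the remaining case the segment leaves $\lev_\delta f$ and returns to it. Applying \eqref{lip} to its first and last pieces in $\lev_\delta f$ gives $Lr\ge(\delta-f(x))+(\delta-f(y))$. Since $f(x)\le0$,
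\[
f(y)-f(x)-Lr+\tfrac A2r^2\ge2\delta-2Lr+\frac{L^2r^2}{2\delta}=\frac{(2\delta-Lr)^2}{2\delta}\ge0 .
\]
Hence $a^{th}(f)\le\hat a^{th}(f)\le A$.

Now let $\delta\ge\Phi(D/2)$. Consider the pairs $(x,y)\in K\times K$ with $[x,y]\subset U$. They form a nonempty open subset of $K\times K$. Suppose that $f$ attains its maximum on such a segment at an inner point $z$. The restriction of $f$ to the segment is convex up to a quadratic, so both of its one-sided derivatives at $z$ vanish. At distance $t$ from $z$, the derivative in the direction away from $z$ is then at least $-\min\{L,at\}$. Integrating up to the nearer endpoint gives $f(z)\le\Phi(D/2)\le\delta$.

Every such segment thus lies in the closed set $\lev_\delta f$, so the set of pairs is also closed in $K\times K$. By connectedness it is all of $K\times K$, and \eqref{tangent} gives $a^{th}(f)\le a$. The lower bounds are proved in Section \ref{ex:room}.
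\end{proof}

\section{Extremal examples}
We write $x=(u,v,\xi)\in\R\times\R\times\R^{n-2}$. All the functions below are bounded below and have bounded level sets, so they satisfy Assumption 1 of \cite{LEL}.

\subsection{Examples for Theorem \ref{th:depth}}\label{ex:depth}
The level set will be a ball with a shallow groove, one bank of which is cut off by a steep affine piece. Fix $\rho$ with $\sigma_+<a\rho<L$. By \eqref{sigma},
\[
\Phi(\rho+R)-\Phi(\rho)=\int_0^R\min\{L,a\rho+at\}\,dt>h .
\]
Choose $0<\epsilon<\min\{\rho,R\}$ with $\Phi(\rho+R-\epsilon)-\Phi(\rho)\ge h$, and note that this forces $L(R-\epsilon)\ge h$. Let $p=(0,\epsilon-R,0)$. For $0<\eta<\epsilon$ define $f=\max\{f_1,f_2,f_3\}$, where
\[
f_1(x)=L(\|x-p\|-R),\qquad f_2(x)=\Phi(\rho)-\Phi(\|(u,v-\rho)\|),\qquad f_3(x)=L(v-\eta-u_+).
\]

We check that $f\in\mathcal F$. All three pieces are at most $-h$ at $p$. Also $K\subset\bar B(p,R)$, so $v\le\epsilon<\rho$ on $K$. The half-ball $\bar B(p,R)\cap\{v\le\epsilon-R\}$ lies in $K$. From any other point of $K$ we reach this half-ball by lowering $v$, which decreases all three pieces. Hence $K$ is connected.

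The pieces $f_1$ and $f_2$ are of class $(a,L)$ everywhere, and $f_3$ is affine with slope $L$ where $u<0$. It remains to show that $f_3$ is inactive at each $x\in K$ with $u\ge0$. Put $t=(v-\eta)_+$. Then $t\le u$, because $f_3(x)\le0$, and $\eta+t<\rho$. The point $(t,\eta+t)$ is within distance $\rho-\eta$ of $(0,\rho)$, so $f_2>0$ there. Its distance from $(u,v)$ is at most
\[
(u-t)+|v-\eta-t|=u-v+\eta=-f_3(x)/L .
\]
Since $f_2$ is $L$-Lipschitz, $f_2(x)>f_3(x)$. Thus $f\in\mathcal F$.

We have $f_1(0)=-L\epsilon<0$. Fix $\theta\in(0,\pi/2)$, independently of $\eta$, so small that $y=(\rho\sin\theta,\rho(1-\cos\theta),0)$ satisfies $f_1(y)<0$. Then $f_2(y)=0>f_3(y)$, so $f(y)=0$. At $x_\eta=(-2\sqrt{\rho\eta},\eta,0)$ we have $f_3=0$ and $f_2=\Phi(\rho)-\Phi(\rho+\eta)<0$, and also $f_1<0$ when $\eta$ is small. So $f=L(v-\eta)$ near $x_\eta$. Lemma \ref{lem:cut}(ii), applied at interior points of $K$ tending to $x_\eta$, gives
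\[
a^{th}(f)\ge\frac{2L\big(\rho(1-\cos\theta)-\eta\big)}{\|y-x_\eta\|^2}\longrightarrow\frac{2L\rho(1-\cos\theta)}{2\rho^2(1-\cos\theta)}=\frac L\rho\qquad\text{as }\eta\downarrow0 .
\]
Letting $\rho\downarrow\sigma_+/a$ completes the proof of Theorem \ref{th:depth}.

The estimate uses a bundle of two points. The value in Theorem \ref{th:depth} is therefore also the supremum of $a^{\min}$ over all $f\in\mathcal F$ and all bundles in $K$.

\subsection{Examples for Theorem \ref{th:room}}\label{ex:room}
The function $\max\{-\Phi(\|x\|),L(\|x\|-D/2)\}$ belongs to $\mathcal G$ and equals $-\frac a2\|x\|^2$ near the origin. So both suprema are at least $a$.

Next let $\delta<\Phi(D/2)$. Choose $0<\rho<D/2$ and $\delta'$ with $\delta<\delta'<\Phi(\rho)$, and note that $\delta'/L<\rho$. With $Q=\{0\}\times[0,\infty)$, define
\[
f(x)=\max\big\{L(\|x\|-D/2),\ \ \Phi(\rho)-\Phi(\|(u,v)\|),\ \ \delta'-L\dist((u,v),Q)\big\}.
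\]
Where $v\le0$, the third piece equals $\delta'-L\|(u,v)\|$ and is smaller than the second. Where $v>0$, it equals $\delta'-L|u|$, which is affine near each point of $\lev_\delta f$. Thus $f$ is of class $(a,L)$ on $\lev_\delta f$. Its level set is the slit ring
\[
K=\{\|x\|\le D/2,\ \|(u,v)\|\ge\rho\}\setminus\{v>0,\ |u|<\delta'/L\}.
\]
This set is connected: shrink $\xi$ to $0$ and then move radially to the outer circle, which meets $K$ in an arc. Choose $v>0$ so that the points $(\pm\delta'/L,v,0)$ have norm strictly between $\rho$ and $D/2$. Only the third piece is active near them, and $f$ vanishes at both. They are at distance $2\delta'/L$, and the gradient at each has length $L$ and points to the other. As before, Lemma \ref{lem:cut}(ii) gives $a^{th}(f)\ge L^2/\delta'$. Now let $\delta'\downarrow\delta$.

Finally let $\delta$ and $D$ be arbitrary. Take $c$ with $\|c\|=D/2+2\delta/L$, and for $\epsilon>0$ put
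\[
f(x)=\min\{L(\|x\|-D/2),\ L\|x-c\|+\epsilon\}.
\]
The two pieces have sum at least $2\delta+\epsilon$, so they differ at every point of $\lev_\delta f$. Since $K=\bar B(0,D/2)$, we have $f\in\mathcal G$. Apply Lemma \ref{lem:cut}(ii) for $\hat a^{th}$, with $y=c$ and with $x$ tending radially to the point of $K$ nearest to $c$. This gives $\hat a^{th}(f)\ge(2\delta-\epsilon)L^2/(2\delta^2)$. Letting $\epsilon\downarrow0$ completes the proof of Theorem \ref{th:room}.

In the last example $a^{th}(f)=0$. The number $\hat a^{th}(f)$ is large only because of a well that lies entirely above the initial level.

\section{Concluding remarks}
The local constants $a$ and $L$ do not in general bound the convexification threshold. On a connected level set of radius $R$ they do so exactly when the depth exceeds $\Phi(R)$, and the threshold can then exceed $a$ by any factor below $L/\sigma$. If the constants remain valid up to $\Phi(D/2)$ above the level, the threshold is at most $a$. For the LP-bundle method these bounds give explicit conditions under which the estimate \eqref{reduction} holds. We have not analysed an algorithm that works directly with the convex function $\psi$, and the exact worst case when both $h$ and $\delta$ are prescribed remains to be found.

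\end{document}
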